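# The curse of dimensionality in ReLU network approximation of the domain of attraction of power systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks approximate compositional functions, and the trajectories of compositional systems on a fixed time interval, without the curse of dimensionality. We ask whether the same is true of the domain of attraction, which involves an infinite time interval. We answer the question for the standard example of the theory, the swing equations of a power system. The network only has to classify the states whose fate cannot be changed by a small disturbance. If the transfer conductances vanish, a ReLU network of size polynomial in the number of generators does so. If they are an arbitrarily small fixed fraction of the susceptances, polynomial size suffices if and only if PSPACE ⊆ P/poly. The size must be exponential if some problem solvable in linear space needs exponentially large circuits. The hard systems have identical generators, a bounded number of lines per generator, and small line angles at an exponentially stable operating point.

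*Keywords:* ReLU neural network; Compositional functions; Domain of attraction; Power systems; The curse of dimensionality

## 1. Introduction

The curse of dimensionality (COD) is the exponential growth, with the dimension of the state, of the cost of representing the solution of a problem. The domain of attraction of a nonlinear system is a classical instance. Its best known application is the transient stability of power systems, where one must decide whether hundreds of generators return to their operating point after a fault. Deep neural networks (DNNs) are increasingly trained for this task, and compositional structure has been proposed as the reason they can succeed.

Kang and Gong [1] and Gong, Kang and Fahroo [2] proved that DNNs approximate a function built from low dimensional nodes at a cost polynomial in a few compositional features. In [2] this is applied to a solution of Zubov's equation, a Lyapunov function $V$ for which the domain of attraction is $\{V<1\}$. For power systems, Kang, Sun and Xu [3] obtained an error bound that is cubic in the number of generators. Grüne [4] obtained polynomial bounds for Lyapunov functions under a small-gain condition.

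These results leave open whether the domain of attraction itself is free of the COD. The bound in [2] concerns a truncation of $V$ at a time $T$, and it grows exponentially with $T$. The horizon that is needed is not estimated. Moreover, a uniform approximation of $V$ does not determine the set $\{V<1\}$.

In this paper we settle the question for the power system model that serves as the illustrative example of [2]. We ask a network to classify only those states whose stability or instability survives every disturbance of a given size. The answer depends on the loss angle $\alpha$ of the lines, whose tangent is the ratio of transfer conductance to susceptance.

1. If $\alpha=0$, a ReLU network of polynomial size suffices. No time horizon is assumed, and the network accepts no state outside the domain of attraction (Theorem 1).
2. If $0<|\alpha|<\pi/4$, however small $\alpha$ is, a system of $O(n)$ identical generators can carry out any computation that uses $O(n)$ bits of memory. It returns to its operating point exactly when the computation accepts. The admissible disturbance does not shrink with $n$ (Theorem 2).
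3. For each such $\alpha$, networks of polynomial size exist if and only if PSPACE ⊆ P/poly, an inclusion that is generally believed to be false. If linear space requires circuits of exponential size, the networks must have exponential size (Theorem 3).

The compositional features obey the same bounds in the easy and the hard case. They therefore do not decide whether the COD occurs.

Losses are known to obstruct the energy function methods of transient stability analysis [5]. Chiang [6] showed that there is no general energy function for systems with losses, although a local one can exist when the losses of a given system are small enough. The closest complexity result that we know for this model is the NP-hardness of finding nonzero stable equilibria of weighted Kuramoto networks [7]; see [8] for polynomial vector fields. Differential equations designed for the purpose can simulate Turing machines [9], as can symmetric Hopfield networks with weights of exponentially different sizes [10]. Robust reachability in general systems is related to polynomial space in [11,12]. In the swing equations, however, the nonlinearity is prescribed, the coupling coefficients are symmetric and nonnegative, and the departure from a system with an energy function is as small as we please.

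The paper is organized as follows. Section 2 formulates the problem. Section 3 treats systems without losses. Section 4 constructs the systems that compute, and Section 5 derives the complexity of their domains of attraction. Section 6 concludes. Two standard estimates are proved in the Appendix.

## 2. Power systems and their domains of attraction

Consider $m$ generators with rotor angles $\delta_1,\dots,\delta_m\in\mathbb R$ and an infinite bus with angle $\delta_0=0$. The swing equations with a disturbance $w$ are

$$M_i\ddot\delta_i+D_i\dot\delta_i=F_i(\delta)+w_i(t),\qquad F_i(\delta)=P_i-\sum_{j=0}^m K_{ij}\sin(\delta_i-\delta_j+\alpha_{ij}). \tag{1}$$

Here $K_{ij}=K_{ji}\ge0$, $K_{ii}=0$ and $\alpha_{ij}=\alpha_{ji}$. A pair with $K_{ij}>0$ is a *line*, and $\alpha_{ij}$ is its *loss angle*. In the notation of [2,3], $K_{ij}\cos\alpha_{ij}=E_iE_jB_{ij}$ and $K_{ij}\sin\alpha_{ij}=E_iE_jG_{ij}$.

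The state is $x=(\delta,\omega)\in\mathbb R^{2m}$, where $\omega=\dot\delta$. We write $\|\cdot\|$ for the maximum norm. Fix an equilibrium $x^*=(\delta^*,0)$ of the undisturbed system. Let $\mathcal D$ be its domain of attraction, and let $B_s=\{x:\|x-x^*\|\le s\}$.

**Assumption 1** (*$\Lambda$-bounded problem*)**.** We are given a system (1), an exponentially stable equilibrium $x^*$, and numbers $r,\eta\in[1/\Lambda,1]$ and $R\in[1,\Lambda]$, such that

$$M_i,D_i\in[1/\Lambda,\Lambda],\qquad |P_i|+\sum_jK_{ij}\le\Lambda,\qquad B_r\subset\mathcal D .$$

On $B_R$, the vector field is a compositional function in the sense of [2]. Its nonlinear nodes are sines of one variable, and its compositional features are bounded by a polynomial in $m$ and $\Lambda$.

**Definition 1** (*Robustly stable and unstable states*)**.** An *$\eta$-trajectory* is a solution of (1) on $[0,\infty)$ for some measurable $w$ with $\|w(t)\|\le\eta$. The set $\mathcal D^+_\eta$ consists of the states from which every $\eta$-trajectory meets $B_{r/2}$. The set $\mathcal D^-_\eta$ consists of the states from which no $\eta$-trajectory meets $B_r$.

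Clearly $\mathcal D^+_\eta\subset\mathcal D$ and $\mathcal D^-_\eta\cap\mathcal D=\emptyset$. Every state of $\mathcal D$ belongs to $\mathcal D_\eta^+$ once $\eta$ is small enough. Robust domains of attraction of this kind are studied in [13].

**Definition 2** (*Separator*)**.** A feedforward ReLU network has *size* at most $W$ if it has at most $W$ neurons and nonzero parameters in total, and all its parameters have modulus at most $2^W$. A *separator* is a ReLU network $f^{NN}$, with input $x-x^*$, such that $f^{NN}\ge1$ on $\mathcal D_\eta^+\cap B_R$ and $f^{NN}\le0$ on $\mathcal D_\eta^-\cap B_R$.

The depth is unrestricted, and the parameters are real numbers of unlimited precision.

By (1), $|\omega_i|$ decreases whenever it exceeds $\Lambda(\Lambda+1)$. Hence every $\eta$-trajectory that starts in $B_{R+1}$ satisfies

$$\|\omega\|\le2\Lambda^2,\qquad \|\dot x\|\le4\Lambda^4. \tag{2}$$

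We use three standard complexity classes [14]. PSPACE and DSPACE$(n)$ consist of the languages decidable in polynomial and in linear space. P/poly consists of the languages decidable by Boolean circuits of polynomial size. By padding, DSPACE$(n)$ contains a PSPACE-complete language.

## 3. ReLU network approximation for systems without losses

A trajectory of a lossless system can spend an arbitrarily long time near a saddle. A small disturbance can then stop it there, so this does not happen in $\mathcal D_\eta^+$. This observation removes the time horizon.

**Theorem 1.** *Consider a $\Lambda$-bounded problem with $|\alpha_{ij}|\le\eta/(2\Lambda)$ on every line. It has a separator of size polynomial in $m$ and $\Lambda$. If all $\alpha_{ij}=0$, the separator vanishes on the whole of $B_R\setminus\mathcal D$.*

**Proof.** Let $F^0$ be obtained from $F$ by setting all $\alpha_{ij}=0$. Then $\|F-F^0\|\le\eta/2$, so every $\eta/2$-trajectory for $F^0$ is an $\eta$-trajectory for $F$. Let $x(t)$ be the undisturbed trajectory for $F^0$ with $x(0)\in B_R$. We first bound its arrival time, and then approximate it.

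*Step 1: the arrival time.* Let $x(0)\in\mathcal D^+_\eta$. Then $x(t)$ meets $B_{3r/4}$ at a first time $t_*<\infty$. Put $\sigma=1/(16\Lambda^2)$. We claim that $\|\omega\|$ exceeds $\sigma$ somewhere on every interval $[t,t+1]\subset[0,t_*]$.

Suppose that it does not. Integrating the equation gives $\|\int_t^{t+1}F^0\|\le3\Lambda\sigma$. Since $F^0$ is $2\Lambda$-Lipschitz, $\|F^0(\delta(t))\|\le5\Lambda\sigma$. Continue the trajectory after time $t$ by the curve

$$\tilde\delta(t+s)=\delta(t)+(1-e^{-s})\,\omega(t),\qquad s\ge0 .$$

This requires a disturbance of size at most $8\Lambda\sigma\le\eta/2$. The state remains within $\sigma\le r/4$ of $x(t)\notin B_{3r/4}$, so it never meets $B_{r/2}$. This contradicts $x(0)\in\mathcal D_\eta^+$ and proves the claim.

By the claim and (2), each such interval contributes at least $\sigma^3/(32\Lambda^4)$ to $\int\sum_i\omega_i^2$. On the other hand, the energy

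$$E=\frac12\sum_iM_i\omega_i^2-\sum_iP_i\delta_i-\sum_{i<j}K_{ij}\cos(\delta_i-\delta_j)$$

satisfies $\dot E=-\sum_iD_i\omega_i^2$ and varies by at most $3m\Lambda^3$ on $B_R$. Both $x(0)$ and $x(t_*)$ lie in $B_R$. Therefore

$$t_*\le T:=1+96\,m\Lambda^8\sigma^{-3}=O(m\Lambda^{14}). \tag{3}$$

*Step 2: the network.* We use a Taylor method of high order, as in [15]. The variables $y=(\delta-\delta^*,\omega,\sin\delta,\cos\delta)$ satisfy $\dot y=\mathbf q(y)$, where $\mathbf q$ is quadratic and has $O(m^2)$ terms. In each component, the moduli of the coefficients sum to at most $A=3\Lambda^2$. For every $x(0)\in B_R$, (2) gives $\|y\|\le Y:=\Lambda+2\Lambda^2(T+1)$ on $[0,T+1]$.

Take the step size $h=\min\{1/(4AY),\,r/(64\Lambda^4)\}$. For an initial value of norm at most $2Y$, comparison with $\dot z=Az^2$ bounds the $k$th Taylor coefficient of the solution by $2Y(2AY)^k$. A Taylor step of order $p$ thus has error at most $2Y2^{-p}$. During the step the solution has norm at most $4Y$. There $\mathbf q$ is $8AY$-Lipschitz, so earlier errors grow by a factor of at most $e^2$ per step. Consequently an order $p$ polynomial in $m$ and $\Lambda$ gives error at most $r/32$ at all times $kh\le T+1$.

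The recursion for the Taylor coefficients takes $O(m^2p^2)$ additions and multiplications per step. The initial sines and cosines are obtained, with error $2^{-p}$, from Taylor polynomials of polynomial degree. All intermediate values are at most exponential in a polynomial of $m$ and $\Lambda$. By Proposition 2, a ReLU network of polynomial size computes points $\hat x^k$ with $\|\hat x^k-x(kh)\|\le r/16$ for $kh\le T+1$.

Further ReLU layers compute $d=\min_k\|\hat x^k-x^*\|$ exactly. By (2), the state moves by at most $r/16$ in one step. Hence $d\le7r/8$ if $x(0)\in\mathcal D_\eta^+$, by (3). If $x(t)$ never meets $B_r$, then $d\ge15r/16$. The latter case includes all of $\mathcal D_\eta^-\cap B_R$, and all of $B_R\setminus\mathcal D$ when $F=F^0$. Apply to $d$ the ramp that equals $1$ below $7r/8$ and $0$ above $15r/16$. ♦

## 4. Computation by systems with losses

We now show that no bound like (3) survives when the loss angle is fixed and the disturbance is a sufficiently small constant.

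**Theorem 2.** *Let $0<|\alpha|<\pi/4$ and $\mathcal L\in\mathrm{DSPACE}(n)$. There are constants $C,r,\eta>0$ with the following property. For every $n$ there are a system (1) with $m\le Cn$ generators, an equilibrium $x^*$, and states $x(u)\in B_C$, $u\in\{0,1\}^n$, such that:*

*(a) $M_i=D_i=1$, $\alpha_{ij}=\alpha$ and $|P_i|+\sum_jK_{ij}\le1$. Each generator has at most $C$ lines.*

*(b) The equilibrium is exponentially stable and $B_r\subset\mathcal D$. Across every line, $\delta_i^*-\delta_j^*$ has modulus at most $|\alpha|$ modulo $2\pi$.*

*(c) Every state within $\eta$ of $x(u)$ lies in $\mathcal D_\eta^+$ if $u\in\mathcal L$, and in $\mathcal D_\eta^-$ otherwise. No $\eta$-trajectory from such a state meets $B_r$ before time $2^n$.*

*(d) The parameters and the coordinates of $x(u)-x^*$ belong to a finite set independent of $n$. Each coordinate depends on at most $C$ bits of $u$.*

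The proof passes from a Turing machine to a switching system, then to a directed network of oscillators, and finally to (1).

### 4.1. Switching systems

We use a form of the speed-independent circuits of Muller and Bartky [16], which need no clock.

**Definition 3** (*Switching system*)**.** A *switching system* has Boolean variables $b_1,\dots,b_N$. For each $j$ it has two disjunctions of clauses, $\mathrm{Set}_j$ and $\mathrm{Reset}_j$. A clause is a conjunction of literals in variables other than $b_j$, and each clause of $\mathrm{Set}_j$ contains an unnegated literal. The *degree* of the system is the maximum of the lengths of the formulas and the numbers of occurrences of the variables.

The variable $b_j$ is *excited* if $b_j=0$ and $\mathrm{Set}_j$ is true, or if $b_j=1$ and $\mathrm{Reset}_j$ is true. A *run* is a finite sequence of states in which $\mathrm{Set}_j$ and $\mathrm{Reset}_j$ are never both true. In each state but the last, exactly one variable is excited, and flipping it gives the next state. In the last state no variable is excited.

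The zero state has no excited variable, so it can occur only at the end of a run.

**Lemma 1.** *Let $\mathcal L\in\mathrm{DSPACE}(n)$. For each $n$ there are a switching system, with $O(n)$ variables and degree $O(1)$, and states $b(u)$, $u\in\{0,1\}^n$, each bit of which depends on at most one bit of $u$. A run of at least $2^n$ steps starts at $b(u)$, and it ends in the zero state if and only if $u\in\mathcal L$.*

**Proof.** Take a one-tape machine that decides $\mathcal L$ on $O(n)$ cells. By adding a counter we may assume that it makes at least $2^n$ steps. We may also assume that it halts on the first cell. Encode each cell by a fixed number of Boolean registers.

For fixed $n$, the machine is a flowchart with a bounded number of nodes for each pair of control state and head position. A node tests a register, writes a constant to a register, or does nothing. On acceptance, let the flowchart write $0$ to all registers in turn and stop at a node *acc*. Subdivide every edge by two idle nodes. Then there are no cycles of length one or two, and *acc* has a single predecessor $p_0$. All degrees are bounded, and each register is used by a bounded number of nodes.

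Give each edge a *guard*. After a test, the guard states that the register has the value that selects this edge. After a write, it states that the register has the written value. Otherwise it is empty.

The variables are the registers and one token $\tau_v$ for each node $v$. Put $A_v=\tau_v\wedge\bigwedge_{p\to v}\neg\tau_p$. The clauses are as follows.

- For an edge $v\to v'$ with guard $\gamma$, the clause $A_v\wedge\gamma$ sets $\tau_{v'}$, and the clause $\tau_{v'}$ resets $\tau_v$.
- If $v$ writes $1$ to a register, $A_v$ sets that register. If $v$ writes $0$, $A_v$ resets it.
- The clause $\neg\tau_{p_0}$ resets $\tau_{acc}$.

In $b(u)$ the registers hold the initial tape, and only the start node has a token.

Suppose that only $v$ has a token and that $v$ is not terminal. If $v$ has to change a register, that register alone is excited. After this change, if any, exactly one guard out of $v$ is true, and the corresponding $\tau_{v'}$ alone is excited. When $v$ and $v'$ both have tokens, $A_v$ is true, $A_{v'}$ is false, and $\tau_v$ alone is excited. Its flip completes one move of the flowchart.

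Throughout the move, $A_v$ is the only true formula of its kind, and $v'$ is a predecessor of neither $v$ nor $v'$. Hence no variable is both set and reset. On rejection the last token remains. On acceptance $\tau_{acc}$ is reset, which leaves the zero state. ♦

### 4.2. Directed networks of identical oscillators

Consider

$$\dot\theta_i=\sum_{j\ge0}a_{ij}\sin(\theta_j-\theta_i)+v_i(t),\qquad i\ge1,\qquad\theta_0=0, \tag{4}$$

where the weights $a_{ij}\ge0$ need not be symmetric. An *$\varepsilon$-trajectory* is a solution with $\|v(t)\|\le\varepsilon$. We represent the Boolean values by the angles $0$ and $2\pi$, as in superconducting flux logic [17].

**Lemma 2.** *Fix a bound on the degree and a number $\rho>0$. There is $\varepsilon>0$ such that every switching system of that degree with $N$ variables has a network (4) and states $\theta(b)$, $b\in\{0,1\}^N$, with the following properties.*

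*(a) The network has $O(N)$ oscillators and its underlying graph is connected. Every oscillator other than $0$ has $O(1)$ incident edges. The weights and the coordinates of $\theta(b)$ lie in a fixed finite set, and each coordinate depends on $O(1)$ bits of $b$.*

*(b) Suppose a run of $J$ steps starts at $b$, and let $\theta(t)$ be an $\varepsilon$-trajectory that starts within $\varepsilon$ of $\theta(b)$. If the run ends in the zero state, then $\|\theta(t)\|\ge\pi$ for $t<J$ and $\|\theta(t)\|\le\rho$ for all large $t$. Otherwise $\|\theta(t)\|\ge\pi$ for all $t$.*

**Proof.** Measure angles in units of $2\pi$. This replaces the sine in (4) by $S(s)=\sin(2\pi s)/(2\pi)$.

*Step 1: two elements.* Each element has two inputs $s_1,s_2$, which are angles of other oscillators. The edges are directed, so an element does not act on its inputs.

A *divider* is a chain

$$\dot z_k=S(z_{k-1}-z_k)+S(z_{k+1}-z_k),\quad 0<k<l,\qquad z_0=s_1,\quad z_l=s_2 .$$

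It has the equilibrium $z_k=s_1+k(s_2-s_1)/l$. The Jacobian there is $\cos(2\pi(s_2-s_1)/l)$ times the second difference matrix, and it is Hurwitz if $|s_2-s_1|<l/4$. Oscillator $0$ may be used as an input. Thus, on any bounded range, dividers compute every linear combination whose coefficients are nonnegative rationals with sum at most $1$.

A *mixer* is a single oscillator $\dot z=S(s_1-z)+\frac12S(s_2-z)$. Put

$$g(s)=\frac1{2\pi}\arg\Big(1+\frac12e^{2\pi \mathrm{i}s}\Big).$$

The right side of the mixer equals $\varrho\,S(s_1+g(s_2-s_1)-z)$, where $\varrho=|1+\frac12e^{2\pi \mathrm i(s_2-s_1)}|\ge\frac12$. So $z=s_1+g(s_2-s_1)$ is an equilibrium with negative Jacobian. The function $g$ is smooth, odd, of period $1$ and positive on $(0,\frac12)$. It satisfies $|g|\le\frac1{12}$ and $g'\le\frac13$. Mixers and dividers compute, in particular,

$$g(s),\qquad s-g(s),\qquad \varphi(s):=s-g(3s/4),$$

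from the input pairs $(0,s)$, $(s,0)$ and $(s,s/4)$.

A *module* is a finite feedforward connection of these elements. For inputs $\xi$ in a given box, and with sufficiently long dividers, it has a smooth equilibrium $Z(\xi)$. The Jacobian at $Z(\xi)$ is block triangular and Hurwitz. Since $0\le g(s)\le s/3$ on $[0,\frac12]$, the equilibrium of either element lies between its inputs whenever they differ by at most $\frac12$. Therefore

$$\|Z(\xi)\|\le\|\xi\|\qquad\text{if }\|\xi\|\le\tfrac14 . \tag{5}$$

*Step 2: logic gates.* Consider the following functions on $[0,1]^2$, all computed by modules.

| Gate | Function | Greater than $\frac12$ if | Less than $\frac12$ if |
|---|---|---|---|
| $s_1\wedge s_2$ | $\frac38(s_1+s_2)$ | $s_1=s_2=1$ | $s_1=0$ or $s_2=0$ |
| $s_1\vee s_2$ | $\frac12(\varphi(s_1)+\varphi(s_2))$ | $s_1=1$ or $s_2=1$ | $s_1=s_2=0$ |
| $s_1\setminus s_2$ | $\frac12\big(s_1+g(\frac{s_1}4+\frac{s_2}2)\big)$ | $s_1=1$ and $s_2=0$ | $s_1=0$ or $s_2=1$ |

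The second row holds because $\varphi(0)=0$, $\varphi\ge0$ on $[0,1]$ and $\varphi(1)=1+g(\frac14)>1$. The third holds because $g(\frac14)>0$, $|g|\le\frac1{12}$ and $g<0$ on $(\frac12,\frac34]$. All values lie in $(-\frac14,\frac54)$.

Call a signal *low* if it is within $\iota$ of $0$, and *high* if it is within $\iota$ of $1$. By compactness, there are $\kappa,\iota\in(0,\frac1{200})$ for which the table remains true on $[-\iota,1+\iota]^2$, with "low" and "high" in place of $0$ and $1$, with margin $\kappa$ in each inequality, and with all values still in $(-\frac14,\frac54)$. We also require $6\pi\iota\le\rho$.

The map $s\mapsto s-g(s)$ is increasing. Its iterates converge to $0$ on $(-\frac12,\frac12)$ and to $1$ on $(\frac12,\frac32)$. Hence some iterate $\chi$ is low on $[-\frac14,\frac12-\kappa]$ and high on $[\frac12+\kappa,\frac54]$. Define the three gates by applying $\chi$ to the functions in the table. They map $[-\iota,1+\iota]^2$ into $[-\iota,1+\iota]$. Their outputs are high and low in the cases listed, even when the unlisted input is neither.

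For $\vartheta\in\{0.6,0.7,0.8\}$, put $d_\vartheta(s)=\chi(s/(2\vartheta))$ on $[-0.2,1.2]$. This signal lies in $[-\iota,1+\iota]$. It is low for $s\le\vartheta-0.01$ and high for $s\ge\vartheta+0.01$.

*Step 3: the network.* Introduce one oscillator $\xi_j$ for each variable $b_j$. To evaluate a clause of $\mathrm{Set}_j$, start from $d_{0.8}(\xi_k)$ for one of its unnegated literals $b_k$. To evaluate a clause of $\mathrm{Reset}_j$, start from $d_{0.6}(\xi_j)$. In both cases, apply $\wedge\,d_{0.8}(\xi_k)$ for each literal $b_k$, and $\setminus\,d_{0.6}(\xi_k)$ for each literal $\neg b_k$. Combine the clauses by $\vee$, an empty disjunction being $0$. This gives signals $\widehat{\mathrm{Set}}_j$ and $\widehat{\mathrm{Reset}}_j$. Define

$$G_j(\xi)=\big(d_{0.7}(\xi_j)\vee\widehat{\mathrm{Set}}_j\big)\setminus\widehat{\mathrm{Reset}}_j .$$

Let the $j$th module compute $\frac78\xi_j+\frac18G_j(\xi)$ at an oscillator $z_j^{\rm out}$. Close the loop by an edge of small weight $\lambda\le0.1$:

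$$\dot\xi_j=\lambda S(z_j^{\rm out}-\xi_j)+v_j .$$

Put $\varepsilon=\lambda^2$. Let $\theta(b)$ be the state with $\xi=b$ and all modules at equilibrium. Because the degree is bounded, there are only finitely many modules up to renaming of their inputs. Each of them is connected to oscillator $0$. This proves (a).

We have $\|\dot\xi\|\le\lambda$. Apply Proposition 1 to each module. For small $\lambda$, and as long as $\xi\in[-0.2,1.2]^N$, every module stays within $O(\lambda)$ of its equilibrium. The constant is independent of $N$. Therefore

$$\dot\xi_j=\lambda\Big[S\Big(\frac{G_j(\xi)-\xi_j}8\Big)+O(\lambda)\Big].$$

The argument of $S$ lies in $(-\frac14,\frac14)$, where $S$ is increasing. Fix $\lambda$ so small that the modules stay within $\iota$ of equilibrium and the following holds:

$$\text{if }|G_j(\xi)-\xi_j|\ge\iota,\text{ then }\xi_j\text{ moves towards }G_j(\xi)\text{ with speed at least }\tfrac\lambda2S(\iota/8). \tag{6}$$

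By (6), $\xi$ cannot leave $[-0.1,1.1]^N$. These estimates are thus valid for all time.

*Step 4: the network follows the run.* Say that $\xi$ *represents* $b$ if $\xi_k\le0.65$ whenever $b_k=0$, and $\xi_k\ge0.75$ whenever $b_k=1$. Suppose that at some time $\xi$ represents a state $b$ of the run. Consider the weaker condition

$$\xi_k<0.79\ \text{ if }b_k=0,\qquad \xi_k>0.61\ \text{ if }b_k=1,\qquad\text{for all }k. \tag{7}$$

Under (7), every clause that is false at $b$ has a low signal. Let $b_k$ be a variable that is not excited. If $b_k=0$, then $G_k$ is low for $\xi_k\le0.69$. If $b_k=1$, then $G_k$ is high for $\xi_k\ge0.71$. By (6), as long as (7) holds, $\xi_k$ continues to represent $b_k$. After a bounded time it stays within $2\iota$ of $b_k$.

Suppose that $b_j$ is excited. Let $t_1\le\infty$ be the first subsequent time at which $\xi_j$ reaches $0.75$ (if $b_j=0$) or $0.65$ (if $b_j=1$). By the preceding paragraph, (7) holds up to $t_1$.

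If $t_1$ were infinite, all other coordinates would settle within $2\iota$ of $b$. For $b_j=0$, the signal $\widehat{\mathrm{Set}}_j$ would then be high and $\widehat{\mathrm{Reset}}_j$ low, so $G_j$ would be high. For $b_j=1$, the signal $\widehat{\mathrm{Reset}}_j$ would be high, because $d_{0.6}(\xi_j)$ is high, so $G_j$ would be low. Both cases contradict (6). Hence $t_1$ is finite, and $\xi(t_1)$ represents the next state of the run.

Each step takes time at least $0.1/\lambda\ge1$. While the current state is nonzero, some $\xi_k$ is at least $0.65$, which is more than $\pi$ radians. In the last state $b$, condition (7) holds forever, and eventually $\|\xi-b\|\le2\iota$. If $b=0$, then by (5) all oscillators are eventually within $3\iota$ of zero, that is, within $6\pi\iota\le\rho$ radians. ♦

### 4.3. Directed coupling from symmetric lines

A lossy line that carries power has slightly different stiffnesses at its two ends. Along a chain of lines, these ratios multiply. A stiff chain therefore moves as a rigid body that is steered from one end and hardly feels a load at the other. A related asymmetry in chains of oscillators was studied by Kopell and Ermentrout [18], and the reduction of overdamped swing equations to first order appears in [19]. Here we need estimates that are uniform in time and in the size of the network.

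**Lemma 3.** *Let $0<|\alpha|<\pi/4$, $r=(\pi-4|\alpha|)/24$, $A\ge1$ and $\varepsilon>0$. There are an integer $\ell$ and numbers $\eta,\gamma\in(0,1)$ with the following property. Consider a connected network (4) with $N$ oscillators other than $0$, such that $\sum_ja_{ij}\le A$ and $\sum_ja_{ji}\le A$ for all $i\ge1$. Then there is a system (1) with generators $(i,k)$, $1\le i\le N$, $0\le k\le\ell$, such that:*

*(a) All inertias and dampings equal $1$, all loss angles equal $\alpha$, and $|P_a|+\sum_bK_{ab}\le1$ for every generator $a$. Property (b) of Theorem 2 holds.*

*(b) Let $X(\theta)$ be the state with $\delta_{i,k}=\delta_{i,k}^*+\theta_i$ and zero velocities. For every $\eta$-trajectory $x(t)$ that starts within $\eta$ of $X(\theta^0)$, there is an $\varepsilon$-trajectory $\theta$ of (4) that starts within $\varepsilon$ of $\theta^0$ and satisfies*

$$\|x(t)-X(\theta(\gamma t))\|\le\varepsilon\qquad\text{for all }t\ge0 .$$

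**Proof.** Changing the signs of $\delta$, $P$ and $\alpha$ preserves (1), so let $\alpha>0$. We choose three constants in turn: the length $\ell$, a large stiffness $K$, and a small scale $\mu$.

*Step 1: the system.* Put $q_0=\cos(3\alpha/2)/\cos(\alpha/2)<1$. Choose $\ell\ge4\pi/\alpha$ with $2Aq_0^\ell\le\varepsilon/2$. There is $\beta\in[\alpha/2,\alpha]$ with $\alpha+\ell\beta\in2\pi\mathbb Z$.

Join $(i,k-1)$ to $(i,k)$ by a line of strength $\mu K$. For $a_{ij}>0$, join $(i,0)$ to $(j,\ell)$ by a line of strength $\mu a_{ij}$, where $(0,\ell)$ denotes the infinite bus. Set

$$\delta^*_{i,k}=-\alpha-k\beta,$$

and choose the powers $P$ so that this is an equilibrium. Since $\delta^*_{j,\ell}\in2\pi\mathbb Z$, every line angle is $\pm\beta$ or $\pm\alpha$ modulo $2\pi$. We require $\mu(2K+A)\le\frac18$, which gives the bound on the parameters in (a).

With $y=\delta-\delta^*$, the system takes the form

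$$\ddot y+\dot y=\mu\Phi(y)+w. \tag{8}$$

The line from $(j,\ell)$ to $(i,0)$ contributes exactly $a_{ij}\sin(y_{j,\ell}-y_{i,0})$ to $\Phi_{i,0}$. For $j\ge1$, its contribution to $\Phi_{j,\ell}$ has modulus at most $2a_{ij}$.

Within the $i$th chain, put $\Delta_k=y_{i,k}-y_{i,k-1}$ and

$$p=\cos(\alpha-\beta),\qquad q=\frac{\cos(\alpha+\beta)}{\cos(\alpha-\beta)}\in(0,q_0].$$

The $k$th line of the chain contributes to $\Phi_{i,k}$ and $\Phi_{i,k-1}$, respectively,

$$\begin{aligned}-K[\sin(\alpha-\beta+\Delta_k)-\sin(\alpha-\beta)]&=-Kp\,\Delta_k+O(K\Delta_k^2),\\ -K[\sin(\alpha+\beta-\Delta_k)-\sin(\alpha+\beta)]&=Kpq\,\Delta_k+O(K\Delta_k^2).\end{aligned} \tag{9}$$

*Step 2: the first order system.* Consider a solution of

$$y'=\Phi(y)+\tilde w,\qquad\|\tilde w\|\le1/K,\qquad |y_{i,k}(0)-\theta_i^0|\le1/K. \tag{10}$$

The constants in this step depend only on $\alpha$, $A$ and $\ell$.

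The differences in one chain satisfy $\Delta'=KH(\Delta)+O(1)$, where $H$ is smooth, independent of $K$, and $H(0)=0$. By (9), the linearization of the isolated chain is tridiagonal, with positive off-diagonal entries and zero row sums. Such a matrix has a simple zero eigenvalue, belonging to the constant vectors, and its other eigenvalues have negative real parts. Passing to differences removes the zero eigenvalue, so $H'(0)$ is Hurwitz. Apply Proposition 1 with a constant input, after multiplying time by $K$. For large $K$ it gives $\|\Delta\|=O(1/K)$ for all time.

Now form the weighted mean

$$\Theta_i=\frac1c\sum_{k=0}^\ell q^ky_{i,k},\qquad c=\sum_{k=0}^\ell q^k .$$

Then $y_{i,k}=\Theta_i+O(1/K)$. In $c\,\Theta_i'$ the two linear terms of (9) have weights $q^k$ and $q^{k-1}$, so they cancel. The quadratic remainders are $O(1/K)$. The forces at the head $(i,0)$ have weight $1$, whereas the load at the tail $(i,\ell)$ has weight $q^\ell$. Hence

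$$\Big|c\,\Theta_i'-\sum_ja_{ij}\sin(\Theta_j-\Theta_i)\Big|\le2Aq^\ell+O(1/K),\qquad\Theta_0=0 .$$

Fix $K\ge1/\varepsilon$ so large that the right side is at most $\varepsilon$ and $|y_{i,k}-\Theta_i|\le\varepsilon/2$. After time is divided by $c$, $\Theta$ is an $\varepsilon$-trajectory of (4) that starts within $\varepsilon$ of $\theta^0$.

*Step 3: inertia.* Put $\eta=\mu/(2K)$. The function $\Phi$ is bounded and Lipschitz, uniformly in $N$. By (8), a trajectory as in (b) therefore has $\|\dot y\|=O(\mu)$ for all time. The variable $\tilde y=y+\dot y$ satisfies

$$\frac{d\tilde y}{d(\mu t)}=\Phi(\tilde y)+\big[\Phi(y)-\Phi(\tilde y)\big]+\frac w\mu .$$

The bracket is $O(\mu)$, and $\|w/\mu\|\le1/(2K)$. For small $\mu$, the function $\tilde y$ thus satisfies (10), and $\|\dot y\|\le\varepsilon/2$. Step 2 now gives (b) with $\gamma=\mu/c$.

*Step 4: stability of the equilibrium.* At $\delta^*$, the argument of every sine in (1) is $0$, $2\alpha$ or $\alpha\pm\beta$ modulo $2\pi$. For $\|y\|\le3r$, these arguments stay in a compact subinterval of $(-\pi/2,\pi/2)$. By the mean value theorem,

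$$\mu\Phi_a(y)=\sum_bc_{ab}(y)(y_b-y_a),\qquad y_0=0,$$

where $c_{ab}$ is bounded below by a positive constant on every line, and $\sum_bc_{ab}\le\frac18$. With $z=y+2\dot y$, the undisturbed system becomes

$$\dot y_a=\tfrac12(z_a-y_a),\qquad \dot z_a=\Big(\tfrac12-2\sum_bc_{ab}\Big)(y_a-z_a)+2\sum_bc_{ab}(y_b-z_a).$$

Each variable is attracted to its neighbors with positive weights, so the cube $\|(y,z)\|\le3r$ is invariant.

Along a trajectory in this cube, regard the equations as a linear time-varying system that includes the constant $y_0$. Its transition matrix over a unit time interval is stochastic. The weights are bounded above and below, and every variable is reached from $y_0$ by a path. The column of $y_0$ is therefore bounded below by a positive constant. It follows that $\|(y,z)\|$ decreases by a fixed factor in each unit of time. The cube contains $B_r$, which completes the proof of (a). ♦

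**Proof of Theorem 2.** Let $r$ be as in Lemma 3. Apply Lemma 2, with $\rho=r/4$, to the switching system of Lemma 1. Decrease $\varepsilon$ if necessary so that $\varepsilon\le r/4$. Apply Lemma 3 to the resulting network, and put $x(u)=X(\theta(b(u)))$. None of the constants depends on $n$. Properties (a), (b) and (d) follow from the constructions.

Consider an $\eta$-trajectory that starts within $\eta$ of $x(u)$, and the trajectory $\theta$ given by Lemma 3. When $\|\theta\|\le r/4$, the state lies in $B_{r/2}$. When $\|\theta\|\ge\pi$, it lies outside $B_r$. Since $\gamma<1$ and the run has at least $2^n$ steps, Lemma 2(b) gives (c). ♦

**Remark 1.** The Lyapunov function of [2,3] is $V(x)=\tanh\big(a\int_0^\infty U(x(t))\,dt\big)$, where $a>0$ and, for example, $U=\|x-x^*\|_2^2$. Theorem 2(c) implies, with no complexity assumption, that

$$1-V(x(u))\le2\exp(-2ar^22^n)\qquad\text{for every }u .$$

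For fixed $a$, the values of $V$ at robustly stable and robustly unstable states thus differ by a doubly exponentially small amount. This is why the approximation theorems in [2,3] are consistent with the lower bound below.

## 5. The complexity of the domain of attraction

We first record that a small disturbance can absorb a small change in the initial state.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that the following holds under Assumption 1. If $\|x-x'\|\le c_0\Lambda^{-2}$, then every $\eta/2$-trajectory from $x'$ stays within $r/8$ of some $\eta$-trajectory from $x$.*

**Proof.** On $[0,1]$, add to the angles the cubic polynomial $e(t)$ with $(e(0),\dot e(0))=x-x'$ and $e(1)=\dot e(1)=0$. The functions $e,\dot e,\ddot e$ are $O(\|x-x'\|)$. The disturbance therefore changes by $O(\Lambda\|x-x'\|)$. Since $r,\eta\ge1/\Lambda$, a small $c_0$ suffices. ♦

**Theorem 3.** *Let $0<|\alpha|<\pi/4$. There is a constant $\Lambda_\alpha$ for which the following statements are equivalent.*

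*(i) The $\Lambda_\alpha$-bounded problems in which all loss angles equal $\alpha$ have separators of size polynomial in $m$.*

*(ii) All $\Lambda$-bounded problems, with arbitrary loss angles, have separators of size polynomial in $m$ and $\Lambda$.*

*(iii) PSPACE ⊆ P/poly.*

*Moreover, suppose that $\mathcal L\in\mathrm{DSPACE}(n)$ requires Boolean circuits of size $s(n)$. Then, for $R\ge C$, every separator for the system of Theorem 2 has size $\Omega(s(n)^{1/5})$. In particular, the size is $2^{\Omega(m)}$ if $s(n)=2^{\Omega(n)}$.*

**Proof.** We begin with the last assertion. Let a separator have size $W$. On $B_C$, the values of its neurons are at most $2^{O(W^2)}$, and an error at one neuron is amplified by at most $2^{O(W^2)}$. Rounding all inputs, parameters and intermediate values to fixed point numbers of $O(W^2)$ bits therefore changes the output by less than $\frac12$.

By Theorem 2(d), each bit of each rounded input is a function of $O(1)$ bits of $u$. The evaluation consists of $O(W)$ arithmetic operations, each with a circuit of size $O(W^4)$. By Theorem 2(c), comparing the output with $\frac12$ decides whether $u\in\mathcal L$. Thus $s(n)=O(W^5)$.

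Take $\mathcal L$ to be PSPACE-complete, and choose $\Lambda_\alpha$ so that the problems of Theorem 2 are $\Lambda_\alpha$-bounded. The bound just proved shows that (i) implies (iii). Clearly (ii) implies (i). It remains to show that (iii) implies (ii).

*Step 1: a trajectory on a lattice.* Let $Q$ be an integer equal to a large constant times $\lceil\Lambda\rceil^8$, and put

$$\Gamma=x^*+\frac{\pi}{Q^3}\mathbb Z^m\times\frac{2\pi}{Q^2}\mathbb Z^m .$$

At a point of $\Gamma$, choose a vector in $(2\pi/Q)\mathbb Z^m$ within $2\pi/Q$ of the undisturbed acceleration. Move with this constant acceleration for time $1/Q$. The new state lies in $\Gamma$ again. The vector can be computed in polynomial time from $\omega$, from $\delta$ modulo $2\pi$, and from the parameters rounded to $O(\log(mQ))$ bits.

Start at $x'\in\Gamma\cap B_{R+1}$. The undisturbed acceleration is a $3\Lambda^2$-Lipschitz function of the state. By (2) and induction on the steps, the resulting curve solves (1) with a disturbance $O(\Lambda^7/Q)\le\eta/2$. It moves by at most $r/8$ in each step.

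Let $\Psi(x')=1$ if one of its lattice points lies in $B_{3r/4}$, and let $\Psi(x')=0$ otherwise. For $\|x-x'\|\le2\pi/Q^2$, Lemma 4 gives

$$x\in\mathcal D_\eta^+\ \Rightarrow\ \Psi(x')=1,\qquad x\in\mathcal D_\eta^-\ \Rightarrow\ \Psi(x')=0. \tag{11}$$

*Step 2: polynomial space.* Modulo $2\pi$, there are $N_0=2^{O(m\log Q)}$ lattice points with $\|\omega\|\le2\Lambda^2$. After at most $N_0$ steps the orbit is therefore periodic modulo $2\pi$, with period at most $N_0$. Each period adds a fixed vector of $2\pi\mathbb Z^m$ to $\delta$.

If this vector is zero, all points of the orbit occur within $2N_0$ steps. Otherwise, by (2), the orbit leaves $B_r$ permanently after $O(\Lambda^2N_0)$ periods. So $\Psi$ is determined by $O(\Lambda^2N_0^2)$ steps, which can be simulated in space polynomial in $m$ and $\Lambda$. This is a single algorithm that receives the rounded data as part of its input. By (iii), $\Psi$ has a Boolean circuit of polynomial size.

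*Step 3: the ReLU network.* ReLU neurons evaluate Boolean gates exactly. To round the real input we use shifted grids, a device from Kolmogorov's superposition theorem [20].

Express each coordinate $t$ of $x-x^*$ in lattice units. For $j=0,\dots,4m$, round it to $\lfloor t+j/(4m+1)\rfloor$. Each bit of this integer agrees with a continuous piecewise linear function of $t$ with polynomially many pieces, except within $1/(16m)$ of a jump. Each of the $2m$ coordinates is exceptional for at most one $j$. Hence at least $2m+1$ values of $j$ produce the exact code of a lattice point within $2\pi/Q^2$ of $x$.

Evaluate the circuit for all $j$, clip each output to $[0,1]$, and add the outputs. By (11), the sum is at least $2m+1$ on $\mathcal D_\eta^+\cap B_R$ and at most $2m$ on $\mathcal D_\eta^-\cap B_R$. Subtracting $2m$ gives a separator. ♦

**Remark 2.** The superpolynomial lower bound is conditional, and the equivalence shows that the condition cannot be weakened. A proof without it would establish PSPACE ⊄ P/poly. Similar barriers for other approximation problems are described in [21]. The constructions in Section 4 take polynomial time. For rational $\alpha$, the proof therefore also shows that distinguishing $\mathcal D_\eta^+$ from $\mathcal D_\eta^-$, given the rounded data, is a PSPACE-complete promise problem. With a different exponent in place of $1/5$, the lower bound holds for any Lipschitz activation that can be evaluated in polynomial time, such as $\tanh$.

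**Remark 3.** The difficulty lies in classifying *all* robustly decided states. By Lemma 4, $\mathcal D_\eta^+$ and $\mathcal D_\eta^-$ are at distance at least $c_0\Lambda^{-2}$. They are thus separated by a function whose Lipschitz constant in the maximum norm is independent of $m$. Austin [22, Theorem 1.1] proved that such a function on a cube is within any $\epsilon>0$, in normalized $L^1$, of its conditional expectation on a set of coordinates whose size is independent of the dimension. That expectation is again Lipschitz. A network of size depending only on $\Lambda$ and $\epsilon$ therefore satisfies the inequalities of Definition 2 outside a fraction $\epsilon$ of $B_R$. High accuracy on uniformly sampled test states is consequently no evidence that a small separator exists.

## 6. Conclusions

We have determined when ReLU networks describe the robust domain of attraction of the swing equations without the COD. Without losses, the energy bounds the relevant time horizon linearly in the number of generators, and polynomial size suffices. For each fixed loss angle with $0<|\alpha|<\pi/4$, the same model simulates every computation in linear space, and polynomial size suffices exactly when PSPACE ⊆ P/poly. Unless this inclusion holds, compositional structure alone does not remove the COD for the domain of attraction. This remains true with nodes of one variable, bounded parameters and a fixed robustness margin.

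The lower bound is a worst case statement. Its systems are strongly damped, their equilibrium angles wind around long cycles, and their constants are large when $\alpha$ is small. It does not show that any existing grid is hard. It shows that a general guarantee must use more than the compositional features and the local stability of the operating point.

Three questions remain open. The first is where the transition occurs between $\eta\ge2\Lambda|\alpha|$, which is covered by Theorem 1, and the much smaller margin of Theorem 2. The second is whether hardness persists when all equilibrium angles lie in one short interval. The third is the complexity of the exact domain of attraction of a lossless system, with no margin at all.

## Appendix

The following estimates are standard. The first is a form of the theorem on slowly varying systems [23, Section 9.6].

**Proposition 1** (*Tracking of a stable equilibrium*)**.** *Let $H(z,\xi)$ and $Z(\xi)$ be smooth. Suppose that $H(Z(\xi),\xi)=0$ and that $J(\xi)=\partial_zH(Z(\xi),\xi)$ is Hurwitz for all $\xi$ in a compact box. Then there are $C,\nu_0>0$ such that the following holds for $\nu\le\nu_0$. If $\xi(t)$ is absolutely continuous, $\dot z=H(z,\xi)+v$, and*

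$$\|\dot\xi\|\le\nu,\qquad\|v\|\le\nu,\qquad\|z(0)-Z(\xi(0))\|\le\nu,$$

*then $\|z(t)-Z(\xi(t))\|\le C\nu$ as long as $\xi$ remains in the box.*

**Proof.** Let $\Pi(\xi)$ solve $J^\top\Pi+\Pi J=-I$. It is smooth and uniformly positive definite on the box. For $e=z-Z(\xi)$ with $\|e\|_2\le1$, we have $\dot e=Je+O(\|e\|_2^2+\nu)$. Hence, for some $C'\ge1$,

$$\frac d{dt}\,e^\top\Pi e\le-\|e\|_2^2+C'\big(\|e\|_2^3+\nu\|e\|_2\big).$$

The right side is negative for $4C'\nu\le\|e\|_2\le1/(4C')$. For a large constant $C''$ and small $\nu$, the set $e^\top\Pi e\le C''\nu^2$ therefore contains the initial state and is invariant. ♦

**Proposition 2** (*ReLU approximation of arithmetic*)**.** *Suppose that a function is computed by at most $s$ additions and multiplications, and that all inputs, constants and intermediate values have modulus at most $2^s$. Then a ReLU network of size polynomial in $s$ approximates it uniformly with error at most $2^{-s}$.*

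**Proof.** By [24, Proposition 3], a ReLU network of size $O(s+k)$ multiplies two numbers of modulus at most $2^{s+1}$ with error at most $2^{-k}$. Substitute it for every multiplication. As long as the errors are below $1$, each operation multiplies the largest error by at most $2^{s+2}$ and adds at most $2^{-k}$. A choice $k=O(s^2)$ suffices. ♦
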